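\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

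\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Convergence of Online Multiple-Output Regression for Stream Data:
A Short Proof, a Counterexample, and the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Online multiple-output regression fits several correlated responses from one
pass over a data stream. The MORES method of Li et al.\ does this while
learning one metric for the coefficient changes and another for the residual
errors. Its convergence theorem asserts that, on bounded and non-degenerate
noiseless streams, the coefficients tend to the true matrix $\bP^*$ and both
metrics tend to the identity. In this paper, we show that the theorem is false
as stated, so that no proof of it at full strength exists. It fails for all
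positive trade-off parameters and every forgetting factor in $(0,1)$, already
with two inputs and two outputs. We give a short proof of all three
conclusions, with an explicit rate, under one extra hypothesis:
$\|\bP^*\|_F^2\le\beta+\rho$, where $\beta$ and $\rho$ are two of the trade-off
parameters. Moreover, this threshold cannot be enlarged by any constant factor.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Data streams from sensors, markets and robots often carry several responses
that must be predicted together. A basic requirement on an online learner for
such streams is consistency: if the responses are an exact linear function of
sufficiently varied inputs, the learner should recover that function.

For recursive least squares with forgetting, this requirement is well
understood \cite{jjba,bb}. Li et al.\ \cite{mores} proposed a more adaptive
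method, MORES, which updates two metrics $\Omega_t$ and $\Gamma_t$ along with
the coefficient matrix $\bP_t$. Their main theoretical result
\cite[Sect.~2.3]{mores} states that $\bP_t\to\bP^*$, $\Omega_t\to\bI$ and
$\Gamma_t\to\bI$. We know of no other proof of it, and of no
correction.\footnote{Statements and numbering refer to the arXiv text. We have
not examined the text of the later journal version \cite{moresj}.}

However, the argument in \cite{mores} rests on the monotonicity of
$\|\bP_t-\bP^*\|_F$, which is deduced from the assertion that
$\Omega_t^{-1}\Gamma_t$ is positive definite \cite[Lemma~2.5]{mores}. This
product has positive eigenvalues, but its quadratic form can be negative, and
the argument needs the quadratic form.

In this paper, we look for a simple proof of the theorem. We cannot give one at
full strength, because the statement turns out to be false. Our results have
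three aspects.

First, we prove the theorem when $\|\bP^*\|_F^2\le\beta+\rho$
(Theorem~\ref{thm:main}). The proof measures the error in the learned metric
$\Omega_t$, rescaled to have smallest eigenvalue one. It is a single induction,
with no case distinction, and it yields a rate.
Second, we refute the unrestricted statement whenever there are at least two
inputs and two outputs and the forgetting factor lies in $(0,1)$
(Theorem~\ref{thm:false}). For the remaining dimensions and forgetting factors
we prove it without the extra hypothesis (Proposition~\ref{prop:edge}).
Third, we show that $\beta+\rho$ cannot be replaced by $K(\beta+\rho)$ for any
$K>1$ (Theorem~\ref{thm:sharp}).
Nothing from \cite{mores} is used except the definition of the algorithm.

\section{Convergence of MORES for Streaming Data}
We write $\|\cdot\|$ for the Euclidean and operator norms,
$\langle\bX,\bY\rangle=\tr(\bX^T\bY)$, $\|\bX\|_F^2=\langle\bX,\bX\rangle$, and
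$\|\bX\|_{\Omega}^2=\langle\bX,\Omega\bX\rangle$. The parameters are
$\alpha,\rho,\eta>0$, $\beta\ge0$, and the forgetting factor $\mu\in[0,1]$. We
abbreviate\footnote{The value $\kappa=\eta/\alpha$ is the one printed in
\cite{mores}. Minimizing the objective function there gives $\alpha/\eta$.
All our results hold under either convention.}
\[
b=\beta+\rho,\qquad \theta=\beta/b<1,\qquad \kappa=\eta/\alpha .
\]

\subsection{Update Procedure}
On round $t$, the learner receives $\vx_t\in\mathbb{R}^d$ and
$\vy_t\in\mathbb{R}^m$. Throughout, the stream is noiseless:
$\vy_t=\bP^*\vx_t$. Denote the error, the step and the inverse metric by
\[
\bA_t=\bP_t-\bP^*,\quad \bD_t=\bA_{t-1}-\bA_t,\quad \bW_t=\Omega_t^{-1}.
\]
Let $\bC_t=\mu\bC_{t-1}+\vx_t\vx_t^T$ with $\bC_0=\mathbf 0$. The three
statistics kept by MORES are then $\bC_t$, $\bC_t\bP^{*T}$ and
$\bP^*\bC_t\bP^{*T}$. Substituting them into \cite[Alg.~1]{mores} gives
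\begin{align}
\Omega_{t-1}\bD_t&=\alpha\Gamma_{t-1}\bA_t\bC_t,\label{eq:P}\\
\bW_t&=\theta\bW_{t-1}+(1-\theta)\bI+\bD_t\bD_t^T/b,\label{eq:W}\\
\Gamma_t^{-1}&=\bI+\kappa\bA_t\bC_t\bA_t^T,\label{eq:G}
\end{align}
starting from $\bP_0=\mathbf 0$ and $\Omega_0=\Gamma_0=\bI$. By induction,
$\Omega_t$ and $\Gamma_t$ are symmetric with eigenvalues in $(0,1]$. Equation
(\ref{eq:P}) has a unique solution $\bA_t$, the minimizer of the strictly
convex quadratic
\begin{equation}\label{eq:obj}
\bX\mapsto\|\bX-\bA_{t-1}\|_{\Omega_{t-1}}^2
+\alpha\langle\bX,\Gamma_{t-1}\bX\bC_t\rangle .
\end{equation}
We put $\ell_t=\langle\bA_t,\Gamma_{t-1}\bA_t\bC_t\rangle\ge0$, and let
$\lambda_t$ be the smallest eigenvalue of $\bC_t$.

The theorem of \cite{mores} asserts that (H) implies (C), where:
\begin{itemize}
\item[(H)] For some $L,\delta>0$, we have $\|\bC_t\|\le L$ for all $t$ (so the
inputs are bounded), and $\lambda_t>\delta$ for infinitely many $t$.
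\item[(C)] $\bP_t\to\bP^*$, $\Omega_t\to\bI$, and $\Gamma_t\to\bI$.
\end{itemize}
When $\bC_t$ is bounded, the first limit in (C) implies the other two. Indeed,
$\Gamma_t\to\bI$ by (\ref{eq:G}), and (\ref{eq:W}) gives
$\bW_t-\bI=b^{-1}\sum_{i\le t}\theta^{t-i}\bD_i\bD_i^T\to\mathbf 0$.

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:main}
Suppose that $\|\bP^*\|_F^2\le b$ and $\|\bC_t\|\le L$ for all $t$. Then, with
$c=2\alpha/\big((1+b/\rho)(1+\kappa Lb)\big)$,
\[
\|\bP_t-\bP^*\|_F^2\le\|\bP^*\|_F^2\prod_{i=1}^t\frac1{1+c\lambda_i}.
\]
Hence (C) holds whenever $\sum_t\lambda_t=\infty$, and in particular under (H).
\end{theorem}

\begin{proof}
Let $w_t=\|\bW_t\|\ge1$ and $\bN_t=w_t\Omega_t$, so that
$\bI\preceq\bN_t\preceq w_t\bI$. Let $U_t=\|\bA_t\|_{\bN_t}^2$ and
$\sigma_t=\|\bD_t\|_F^2$. When we expand
$U_{t-1}=\|\bA_t+\bD_t\|_{\bN_{t-1}}^2$, the cross term is
$2\alpha w_{t-1}\ell_t$ by (\ref{eq:P}). Thus
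\begin{equation}\label{eq:gain}
\|\bA_t\|_{\bN_{t-1}}^2+\sigma_t+2\alpha\ell_t\le U_{t-1}.
\end{equation}
Put $s=\theta w_{t-1}+1-\theta\ge1$. By (\ref{eq:W}) we have
$w_t\le s+\sigma_t/b$, and also $\bW_t\succeq s\bW_{t-1}/w_{t-1}$, since
$\bI\succeq\bW_{t-1}/w_{t-1}$. Inverting the latter bound and multiplying by
the former,
\begin{equation}\label{eq:loss}
\bN_t\preceq(1+\sigma_t/b)\,\bN_{t-1}.
\end{equation}
If $U_{t-1}\le b$, then each term on the left of (\ref{eq:gain}) is at most
$b$, so (\ref{eq:loss}) and (\ref{eq:gain}) give
\begin{equation}\label{eq:descent}
U_t\le\|\bA_t\|_{\bN_{t-1}}^2+\sigma_t\le U_{t-1}-2\alpha\ell_t .
\end{equation}
As $U_0=\|\bP^*\|_F^2\le b$, this holds for all $t$ by induction.

In particular, $\sigma_t\le b$ and $\|\bA_t\|_F^2\le U_t\le b$ for all $t$.
Then (\ref{eq:W}) gives $w_t\le1+b/\rho$, and (\ref{eq:G}) gives
$\Gamma_t\succeq\bI/(1+\kappa Lb)$. Therefore
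$2\alpha\ell_t\ge c\lambda_tU_t$, and (\ref{eq:descent}) becomes
$(1+c\lambda_t)U_t\le U_{t-1}$.
\end{proof}

\subsection{Boundary Cases}
In a few cases the size of $\bP^*$ does not matter.

\begin{proposition}\label{prop:edge}
If $\bP^*$ has rank at most one (for instance, if $m=1$ or $d=1$), or if
$\mu\in\{0,1\}$, then (H) implies (C).
\end{proposition}

\begin{proof}
\emph{Rank at most one.} Suppose that the columns of $\bA_{t-1}$ are multiples
of a common eigenvector $\ve$ of $\bW_{t-1}$ and $\Gamma_{t-1}$, as is the case
for $t=1$. Then $\bW_{t-1}\Gamma_{t-1}\ve=\gamma_t\ve$ with
$\gamma_t\ge(1+\kappa L\|\bA_{t-1}\|_F^2)^{-1}$, and (\ref{eq:P}) is solved by
$\bA_t=\bA_{t-1}(\bI+\alpha\gamma_t\bC_t)^{-1}$. So the supposition persists,
and $\|\bA_t\|_F\le\|\bA_{t-1}\|_F/(1+\alpha\gamma_t\lambda_t)$. It follows
that $\inf_t\gamma_t>0$ and $\bA_t\to\mathbf 0$. This also covers $\mu=0$,
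where (H) forces $d=1$.

\emph{The case $\mu=1$.} For large $t$ we have $\bC_{t-1}\succeq\delta\bI$, and
hence $\bC_t\preceq(1+\epsilon_t)\bC_{t-1}$ with
$\epsilon_t=\|\vx_t\|^2/\delta$. Here $\sum_t\epsilon_t\le dL/\delta$.
Comparing the values of (\ref{eq:obj}) at $\bA_t$ and $\bA_{t-1}$, and using
(\ref{eq:G}),
\[
\kappa\ell_t+\tfrac\kappa\alpha\|\bD_t\|_{\Omega_{t-1}}^2
\le(1+\epsilon_t)\tr(\bI-\Gamma_{t-1}).
\]
Let $f_t=\log\det\Gamma_t^{-1}\ge0$. By concavity of $\log\det$,
\begin{align*}
f_t-f_{t-1}&\le\kappa\ell_t-\tr(\bI-\Gamma_{t-1})\\
&\le m\epsilon_t-\tfrac\kappa\alpha\|\bD_t\|_{\Omega_{t-1}}^2 .
\end{align*}
Thus $f_t$ is bounded and $\|\bD_t\|_{\Omega_{t-1}}\to0$. The first fact bounds
$\Gamma_t^{-1}$, then $\bA_t$ by (\ref{eq:G}), then $\bW_t$ by (\ref{eq:W}).
Hence $\bD_t\to\mathbf 0$, and
$\alpha\bA_t=\Gamma_{t-1}^{-1}\Omega_{t-1}\bD_t\bC_t^{-1}\to\mathbf 0$.
\end{proof}

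\section{Counterexamples}
To see how far Theorem~\ref{thm:main} can be extended, we construct two
synthetic streams. Both use the initialization of \cite{mores}.

Replacing $\vx_t$ by $\sqrt\alpha\,\vx_t$, $\bA_t$ by $\bA_t/\sqrt b$, and
$\kappa$ by $\kappa b/\alpha$, we may assume in (\ref{eq:P})--(\ref{eq:G}) that
$\alpha=b=1$, with $\kappa>0$ arbitrary. Define the explicit step
\[
\bF_t=\bW_{t-1}\Gamma_{t-1}\bA_{t-1}\bC_t .
\]
Since $\bD_t=\bF_t-\bW_{t-1}\Gamma_{t-1}\bD_t\bC_t$, whenever
$\xi=\|\bW_{t-1}\|\|\bC_t\|\le1/2$ we have
\begin{equation}\label{eq:explicit}
\|\bD_t\|\le2\|\bF_t\|,\qquad\|\bD_t-\bF_t\|\le2\xi\|\bF_t\| .
\end{equation}

\subsection{A Synthetic Stream for All Parameters}
\begin{theorem}\label{thm:false}
Let $m,d\ge2$, $0<\mu<1$, $\alpha,\rho,\eta>0$, and $\beta\ge0$. There are a
matrix $\bP^*$ and a stream satisfying (H) for which none of the three limits
in (C) holds. Moreover, the inputs take finitely many values,
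$\inf_{t>d}\lambda_t>0$, and $\bP_t$ is bounded.
\end{theorem}

We first take $m=d=2$ and $\bP^*=-R\bI$ with $R$ large, so that
$\bA_t=R\bI+\bP_t$. The stream consists of blocks. In each block, two inputs
misalign the metrics, a third exploits the misalignment, and a run of zero
inputs lets the algorithm forget. Define
\[
\vq=\begin{pmatrix}1\\1\end{pmatrix},\
\vn=\begin{pmatrix}-1\\1\end{pmatrix},\
\vu=\begin{pmatrix}1/2\\1\end{pmatrix},\
\vz=\begin{pmatrix}-1/2\\2\end{pmatrix}.
\]
For an orthogonal matrix $\bQ$ and a vector $\vv$, the \emph{block} $(\bQ,\vv)$
is the input sequence
\[
\frac{\bQ\ve_1}{R\sqrt\kappa},\quad\frac{\bQ\vq}{\sqrt R},\quad
\frac{\vv}{\sqrt R},\quad\mathbf 0,\quad\mathbf 0,\ \dots,
\]
where $\ve_j$ is the $j$-th coordinate vector. Given $M>0$, we call a state of
the algorithm \emph{resting} if $\|\bP\|_F\le M$ and
\begin{equation}\label{eq:rest}
\|\bC\|\le R^{-3},\qquad\|\bW-\bI\|\le R^{-1}.
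\end{equation}
The initial state is resting.

\begin{lemma}\label{lem:block}
Fix $M$, $\bQ$ and $\vv$. Feed the block $(\bQ,\vv)$ to a resting state,
numbering its rounds from $1$. As $R\to\infty$, uniformly over resting states
and over $t\ge3$, the sum $\bD_1+\dots+\bD_t$ tends to
\[
\Delta(\bQ,\vv)=\bQ\vu\vq^T\bQ^T+\frac{\vv^T\bQ\vn}{2+\mu}\,\bQ\vz\vv^T .
\]
For each large $R$ there is a $\tau$, independent of the resting state, such
that (\ref{eq:rest}) holds after every round $t\ge\tau$.
\end{lemma}

\begin{proof}
Conjugation by $\bQ$ preserves the updates, $\bP^*$, and the set of resting
states, so we assume $\bQ=\bI$. All estimates below are uniform over resting
states. On each of the first three rounds, $\bW_{t-1}$ and $\bF_t$ will be
bounded while $\bC_t\to\mathbf 0$. Then (\ref{eq:explicit}) gives
$\bD_t-\bF_t\to\mathbf 0$, and so $\bA_t/R\to\bI$.

\emph{Round 1.} We have $\kappa R^2\bC_1\to\ve_1\ve_1^T$, so $\bF_1=O(1/R)$.
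Therefore
\begin{equation}\label{eq:r1}
\bD_1\to\mathbf 0,\quad\bW_1\to\bI,\quad\Gamma_1\to\diag(1/2,1).
\end{equation}

\emph{Round 2.} We have $R\bC_2\to\vq\vq^T$. By (\ref{eq:r1}) and (\ref{eq:W}),
\begin{equation}\label{eq:r2}
\bD_2\to\vu\vq^T,\quad
\bW_2\to\bI+2\vu\vu^T=\begin{pmatrix}3/2&1\\1&3\end{pmatrix}.
\end{equation}
Next, $\Gamma_2^{-1}=\bS_R+\kappa R\,\vq_R\vq_R^T$, where
$\vq_R=\bA_2\vq/R\to\vq$ and
$\bS_R=\bI+\kappa\mu\bA_2\bC_1\bA_2^T\to\bS=\diag(1+\mu,1)$. The formula for
the inverse of a rank-one update gives
\[
\Gamma_2\to\bS^{-1}-\frac{\bS^{-1}\vq\vq^T\bS^{-1}}{\vq^T\bS^{-1}\vq}
=\frac{\vn\vn^T}{2+\mu}.
\]

\emph{Round 3.} We have $R\bC_3\to\mu\vq\vq^T+\vv\vv^T$. Since
$\bW_2\vn\to\vz$ and $\vn^T\vq=0$,
\begin{equation}\label{eq:r3}
\bD_3\to\frac{\vv^T\vn}{2+\mu}\,\vz\vv^T .
\end{equation}

\emph{Rounds $t\ge4$.} Now $\bC_t=\mu\bC_{t-1}=O(\mu^t/R)$. With
$\bY=\bA_{t-1}\bC_{t-1}^{1/2}$,
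\[
\Gamma_{t-1}\bA_{t-1}\bC_t
=\sqrt\mu\,(\bI+\kappa\bY\bY^T)^{-1}\bY\,\bC_t^{1/2}.
\]
The singular values of $(\bI+\kappa\bY\bY^T)^{-1}\bY$ have the form
$y/(1+\kappa y^2)\le1/(2\sqrt\kappa)$. Let $w=\|\bW_3\|+1=O(1)$. For large $R$,
and as long as $\|\bW_{t-1}\|\le w$, (\ref{eq:explicit}) gives
\begin{equation}\label{eq:tail}
\|\bD_t\|\le w\sqrt{\|\bC_t\|/\kappa}=O(\mu^{t/2}R^{-1/2}).
\end{equation}
By (\ref{eq:W}), $\|\bW_t\|\le\|\bW_3\|+\sum_{i=4}^t\|\bD_i\|^2$, and this sum
is $O(1/R)$. So for large $R$ the bound $\|\bW_t\|\le w$ persists, and
(\ref{eq:tail}) holds for all $t\ge4$. Hence $\sum_{t\ge4}\|\bD_t\|\to0$, which
proves the first assertion. For fixed $R$, (\ref{eq:tail}) and (\ref{eq:W})
show that $\bW_t\to\bI$ uniformly as $t\to\infty$. As $\bC_t\to\mathbf 0$
uniformly too, the second assertion follows.
\end{proof}

\begin{remark}
The monotonicity claimed in \cite{mores} can fail on the third round. For
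$\bQ=\bI$ and $\vv=(2,1)^T$, (\ref{eq:r3}) gives $\tr\bD_3\to-1/(2+\mu)$, so
$\|\bA_3\|_F^2-\|\bA_2\|_F^2=2R/(2+\mu)+o(R)$.
\end{remark}

The next lemma says that blocks can push the model against any direction.

\begin{lemma}\label{lem:dir}
For every $2\times2$ matrix $\bE\ne\mathbf 0$, we have
$\sup_{\bQ,\vv}\langle\bE,\Delta(\bQ,\vv)\rangle=\infty$.
\end{lemma}

\begin{proof}
Choose $\bQ$ with $\vg=\bE^T\bQ\vz\ne\mathbf 0$, and put $\vh=\bQ\vn$.
Multiplying $\bQ$ on the right by the reflection that fixes $\vz$ leaves $\vg$
unchanged. It changes the direction of $\vh$, because $\vn$ is not parallel to
$\vz$. So we may assume that $\vh$ is not a negative multiple of $\vg$. Then
$\vv=\vg/\|\vg\|+\vh/\|\vh\|$ has positive inner product with both vectors, and
as $k\to\infty$,
\[
\langle\bE,\Delta(\bQ,k\vv)\rangle
=O(1)+k^2\frac{(\vv^T\vh)(\vv^T\vg)}{2+\mu}\to\infty .\qedhere
\]
\end{proof}

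\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $m=d=2$. By Lemma~\ref{lem:dir} and compactness of the unit sphere, there
are finitely many blocks whose matrices $\Delta_j=\Delta(\bQ_j,\vv_j)$ satisfy
\[
\max\nolimits_j\langle\bE,\Delta_j\rangle\ge2\|\bE\|_F\quad\text{for all }\bE .
\]
Put $M=(1+\max_j\|\Delta_j\|_F)^2$. By Lemma~\ref{lem:block}, we can fix $R>M$
and then a common block length $\tau$ with the following property. From any
resting state, block $j$ restores (\ref{eq:rest}) and replaces $\bP$ by
$\bP'=\bP-\Delta_j+\bZ$, where $\|\bZ\|_F\le1$.

At a resting state with $r=\|\bP\|_F$, feed a block with
$\langle\bP,\Delta_j\rangle\ge2r$. Then
\begin{align*}
\|\bP'\|_F^2&=r^2-2\langle\bP,\Delta_j-\bZ\rangle+\|\Delta_j-\bZ\|_F^2\\
&\le r^2-2r+M\le M^2 .
\end{align*}
The last inequality holds at $r=0$ and $r=M$, hence between them by convexity.
So the new state is resting, and repeating this choice defines an infinite
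stream.

At the end of every block $\|\bP_t\|_F\le M<\|\bP^*\|_F$, so
$\bP_t\not\to\bP^*$. The steps inside the blocks are bounded, so $\bP_t$ is
bounded. If $R$ was taken large enough, (\ref{eq:r1}) and (\ref{eq:r2}) keep
$\Gamma_t$ and $\Omega_t$ a fixed distance from $\bI$ on the first and second
round of every block, respectively.

For general $m,d\ge2$, pad $\bP^*$ and the inputs with zeros, take $\tau>d$,
and replace the zero inputs on rounds $4,\dots,d+1$ of each block by
$\ve_3,\dots,\ve_d$. Then $\bC_t$ is block diagonal with the same upper
$2\times2$ block. The old trajectory, with $\bA_t$ padded by zeros and the
metrics by the identity, still solves (\ref{eq:P})--(\ref{eq:G}).

Finally, there are finitely many inputs and $\mu<1$, so $\bC_t$ is bounded. The
first $d+1$ inputs of each block span $\mathbb{R}^d$. For $t>d$, one such group
enters $\bC_t$ with weights at least $\mu^{2\tau}$, so
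$\inf_{t>d}\lambda_t>0$.
\end{proof}

\begin{remark}
In \cite[Sect.~2.3]{mores}, (\ref{eq:G}) is restated with $\bA_{t-1}$ in place
of $\bA_t$. Theorem~\ref{thm:false} holds for that variant too. The limits on
rounds 1--3 are unchanged. For $t\ge4$, write $\bA_{t-1}=\bA_{t-2}-\bD_{t-1}$
and use $\|\bD_{t-1}\|^2\le\|\bW_{t-1}\|\le w$. The bound on $\|\bF_t\|$ grows
by $w^{3/2}\|\bC_t\|$, which does not affect the order in (\ref{eq:tail}).
\end{remark}

\subsection{Sharpness of the Threshold}
\begin{theorem}\label{thm:sharp}
For every $K>1$ there are positive $\alpha,\beta,\rho,\eta$, a factor
$\mu\in(0,1)$, a $2\times2$ matrix $\bP^*$ with
$\|\bP^*\|_F^2\le K(\beta+\rho)$, and a stream satisfying (H) for which
$\bP_t\not\to\bP^*$.
\end{theorem}

\begin{proof}
Consider two idealized operations on pairs $(\bA,\bW)$ of $2\times2$ matrices.
A \emph{reset} replaces $\bW$ by $\bI$. A \emph{move} replaces one column $\va$
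of $\bA$ by a target $\va'$ satisfying
\begin{equation}\label{eq:move}
\langle\va',\bW^{-1}(\va-\va')\rangle>0,
\end{equation}
and adds $(\va-\va')(\va-\va')^T$ to $\bW$. We find a cycle of these
operations, and then make MORES follow it.

\emph{Step 1: an ideal cycle.} A column can be carried to any nonzero vector of
smaller $\bW^{-1}$-norm, with an arbitrarily small change in $\bW$. To see
this, interpolate the polar coordinates of $\bW^{-1/2}\va$ linearly, and cut
the path into $k$ equal parameter intervals. The norm has negative derivative
along the path. So with $\bW$ frozen and $k$ large, the left side of
(\ref{eq:move}) is at least a positive constant times $1/k$ on every piece. The
pieces together change $\bW$ by $O(1/k)$, which alters that side by only
$O(1/k^2)$.

Choose $r>1$ and $s>0$ with $r^2+2s^2<K$, and choose $h\in(s/r,s)$. Start from
$(\bA^\circ,\bI)$, where $\bA^\circ$ has columns $(r,s)^T$ and $(s,0)^T$. Move
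the first column to $(r,s-h)^T$. This satisfies (\ref{eq:move}) and makes
$\bW=\diag(1,1+h^2)$. Since $rh>s$, there are $l_1,l_2$ with
\[
r^2+s^2<l_1^2<r^2(1+h^2),\quad s^2<l_2^2<s^2(1+h^2).
\]
By the upper bounds, we can carry the columns to $(0,l_1)^T$ and $(0,l_2)^T$.
Then reset. By the lower bounds, we can now carry them back to their starting
positions. A second reset closes the cycle.

The finitely many conditions (\ref{eq:move}), and $\|\bA^\circ\|_F^2<K$, are
open in the column positions. After a small generic perturbation of these
positions, every $\bA$ on the cycle is also invertible.

\emph{Step 2: one operation.} Take $\alpha=b=1$, $\kappa=1/\epsilon$,
$\theta=1-\epsilon$ and $\mu=\epsilon^2$, with $\epsilon$ small. Around each
pair on the cycle, fix a compact neighborhood on which $\bA$ is invertible,
$\bW$ is symmetric positive definite, and (\ref{eq:move}) holds for the next
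target if a move comes next. Suppose that the current pair $(\bA,\bW)$ of MORES
lies in this neighborhood. The implied constants below depend only on the cycle
and its neighborhoods. All inputs will be $O(1)$, so $\bC=O(1)$ throughout.

To move column $j$ from $\va$ to $\va'$, let $\vg=\bW^{-1}(\va-\va')$ and
\[
\bS=\frac{\vg\vg^T}{\langle\va',\vg\rangle}+\bI-\frac{\va'(\va')^T}{\|\va'\|^2}.
\]
Then $\bS\succ0$, $\bS\va'=\vg$, and $\nu=\|\bS\|\ge1$. The $2\times2$ matrix
$\nu\bS^{-1}-\bI$ is positive semi-definite and singular, so it equals
$\vp\vp^T$ for some $\vp$. Both $\nu$ and $\vp$ are $O(1)$. Feed the two inputs
$\sqrt\epsilon\,\bA^{-1}\vp$ and $\sqrt\nu\,\ve_j$.

The first makes $\bC=\epsilon\bA^{-1}\vp\vp^T\bA^{-T}+O(\epsilon^2)$. By
(\ref{eq:explicit}), (\ref{eq:W}) and (\ref{eq:G}), it changes $(\bA,\bW)$ by
$O(\epsilon)$ and makes $\Gamma=\bS/\nu+O(\epsilon)$. The second makes
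$\bC=\nu\ve_j\ve_j^T+O(\epsilon)$. Up to $O(\epsilon)$ in its coefficients,
equation (\ref{eq:P}) for the new error $\bX$ is therefore
\[
\bX+\bW\bS\bX\ve_j\ve_j^T=\bA .
\]
This system is nonsingular throughout the neighborhood, because
$\bI+\bW\bS=\bW(\bW^{-1}+\bS)$. Its solution is $\bA$ with column $j$ replaced
by $\va'$. By (\ref{eq:W}), $\bW$ also changes as in the move, so MORES
performs the move with error $O(\epsilon)$.

To reset, feed $k$ zero inputs, where $\theta^k\le\epsilon$. On the $i$-th of
them $\bC=O(\epsilon^{2i})$. By (\ref{eq:explicit}) and induction, $(\bA,\bW)$
stays bounded and the step is $O(\epsilon^{2i})$. So $\bA$ changes by
$O(\epsilon^2)$ in total, and $\bW$ ends at $\bI+O(\epsilon)$.

\emph{Step 3: repetition.} Let $\bP^*=-\bA^\circ$, and run through the cycle
repeatedly. Suppose that every operation so far began in its neighborhood. At
most one cycle ago, each column either had its exact initial value or was
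placed within $O(\epsilon)$ of a fixed target. So the columns have always been
within $O(\epsilon)$ of their ideal positions. Likewise, $\bW$ was
$\bI+O(\epsilon)$ at the start or at the last reset, so it is within
$O(\epsilon)$ of its ideal value. These constants do not depend on the number
of passes. For small fixed $\epsilon$, the next operation therefore begins in
its neighborhood too, and the process continues forever.

Thus $\bA_t$ returns infinitely often to a compact set of invertible matrices,
and $\bA_t\not\to\mathbf 0$. The passes have equal length, and each contains
multiples of $\ve_1$ and $\ve_2$ of norm at least one. Hence (H) holds.
\end{proof}

\section{Related Work}
Besides \cite{mores}, which is the closest work, three lines of research bear
on our results.

\textbf{Recursive least squares}: Johnstone et al.\ \cite{jjba} proved
exponential convergence with forgetting under persistent excitation.
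Br\"uggemann and Bitmead \cite{bb} extended this to multiple outputs, using a
quadratic Lyapunov function with a time-varying matrix. Their output weights
are fixed, whereas those of MORES depend on the current error.

\textbf{Variable metric methods}: The expansion (\ref{eq:gain}) is the standard
proximal point estimate \cite{rock}. Combining it with a one-sided comparison
of successive metrics is the variable metric quasi-Fej\'er method of Combettes
and V\~u \cite{cv}, where summability of the comparison errors is a hypothesis.
What we add is the rescaling that yields (\ref{eq:loss}), under which each step
pays for the change of metric that it causes. The linearization of $\log\det$
in Proposition~\ref{prop:edge} is the device used by Fazel et al.\ \cite{fhb}.

\textbf{Failure of adaptive methods}: Reddi et al.\ \cite{rkk} traced a gap in
the analysis of Adam to a matrix that need not be positive semi-definite, and
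gave non-convergent examples. Heilman and Mohanty \cite{hm} gave examples for
all momentum parameters. Our streams are built differently, from the
interaction of two non-commuting metrics. Keeping an iterate bounded by always
choosing a step that opposes it is an idea from Blackwell's approachability
theorem \cite{blackwell} and the perceptron boundedness theorem \cite{bl}.

\section{Conclusions}
In this paper, we determined when the noiseless convergence theorem for MORES
is valid. For positive trade-off parameters, it holds for every $\bP^*$ and
every stream satisfying (H) exactly when $\min(m,d)=1$ or $\mu\in\{0,1\}$. In
all cases, a short argument proves it under the condition
$\|\bP^*\|_F^2\le\beta+\rho$, and the constant in this condition is the best
one that is valid for all parameters. Our counterexamples are adversarial. They
do not decide what happens for independent random inputs, and we have not
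treated noisy responses.

\end{document}
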